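\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathsf M}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Distributed Stochastic Composite Optimization with Persistent Communication Noise: The Norm Determines the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast nonsmooth convex composite problems can be solved over a time-varying network whose links add zero-mean noise of non-decaying level $\sigma$. Agents transmit points of the feasible set and may use any code. The answer depends on the norm. For feasible sets in the unit ball of $\ell_p^n$, $1\le p\le2$, and $\sigma\le1$, the minimax error after $T$ rounds is $(1+\sigma\min\{n,T\}^{1/p-1/2})/\sqrt T$, up to logarithmic factors and network constants. Thus the noiseless exponent $1/2$ survives in Euclidean space, the optimal dimension-free exponent in $\ell_p$ is $1-1/p$, and dimension-free convergence is impossible in $\ell_1$. For every norm with a well-scaled mirror map and $T\ge n$, the optimal coefficient of $\sigma/\sqrt T$ is, up to such factors, the Banach--Mazur distance to Euclidean space. The upper bounds are attained by a new multilevel mirror descent method (ML-DSCMD). The lower bounds hold for all methods and all networks.
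\end{abstract}

\section{Introduction}
Distributed subgradient and dual averaging methods (\cite{NO,DAW}) allow $N$ agents to solve problems of the form
\begin{equation}\label{problem}
\mathrm{minimize}_{x\in\X}\quad F(x)=\sum_{i=1}^NF_i(x),\qquad F_i=f_i+\chi_i,
\end{equation}
where the convex cost $f_i$ and the regularizer $\chi_i$ are private to agent $i$. Over perfect links the error after $T$ rounds is of order $1/\sqrt T$. With a suitable mirror map, the constant is nearly independent of the dimension in $\ell_p$ for $1\le p\le2$, on the simplex and in Schatten classes. This is the main reason to use non-Euclidean methods.

Much less is known over noisy links; see \cite{survey} for a recent survey. Almost sure convergence of a Euclidean method is proved in \cite{SNS}. When the exchanged states carry persistent zero-mean quantization noise, the two-time-scale method of \cite{DMR} has rate $O(T^{-1/4}\log T)$ for nonsmooth convex problems. In \cite{Saha}, exponents close to $1/2$ are reached on a static graph by amplifying the transmitted signal over time. The closest work is that of Yu, Ho, Yuan and Liu \cite{YHYL}, who introduced the mirror descent method DSCMD-N for Problem \eqref{problem} over noisy time-varying networks. For noise of magnitude $t^{-\kappa}$, $0<\kappa\le1$, not necessarily centered, their bound gives $O(T^{-\kappa/2})$ with the best stepsize. It reaches $O(1/\sqrt T)$ at $\kappa=1$ and gives no convergence for persistent noise, even if the noise is centered.

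Three questions remain. (i) Must zero-mean noise decay for the exponent $1/2$ to be attainable without amplification? (ii) Does the dimension-free behavior of mirror descent survive such noise? (iii) What is the best rate of \emph{any} method? The contributions of this paper answer them as follows.

(1) A multilevel distributed stochastic composite mirror descent method (ML-DSCMD) is constructed. If the norm is $p$-uniformly smooth, its error is $T^{-1/2}+\sigma T^{-(1-1/p)}$ up to logarithms, for every feasible set with a bounded mirror map and in every dimension (Theorem \ref{upper}). Each agent observes only one noisy weighted sum per round and does not know the weights.

(2) A lower bound is proved for every norm. Up to logarithms, on the worst feasible set no method has smaller error than the worst-case average of $T$ independent noise vectors (Theorem \ref{lower}). The obstruction is already present on the simplex and on the $\ell_p$ ball (Proposition \ref{fixed}). On the simplex with the $\ell_1$ norm, bounded zero-mean noise raises the number of rounds needed for constant accuracy from $O(\log n)$ to $\Omega(n/\log n)$.

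(3) The bounds match up to logarithms for $\ell_p$ and Schatten norms, $1\le p\le 2$, in all dimensions and at all horizons (Corollary \ref{lp}). For centered noise of magnitude $t^{-\kappa}$, the threshold for the dimension-free rate $O(1/\sqrt T)$ is $\kappa=1/p-1/2$ (Corollary \ref{decay}). For a general norm with a well-scaled mirror map, the price of noise is its distance to Euclidean space (Corollary \ref{BM}).

The role of geometry for \emph{gradients} is well studied. The martingale type of the dual norm governs online mirror descent (\cite{SST}), and $\ell_p$ lower bounds are known when gradients pass through a constrained channel (\cite{ACMT}). Link noise acts on primal points, and the relevant quantity turns out to be the type of the primal norm. To our knowledge this dependence has not been identified before.

\textbf{Notation and terminology:}
$\|\cdot\|$ is an arbitrary norm on $\R^n$ and $\|\cdot\|_*$ is its dual. The $k$th entry of $x$ is $[x]_k$. For a family $w_1,\dots,w_N$, write $\mathring w_i=w_i-\frac1N\sum_jw_j$. The symbol $\log$ is the logarithm to base $2$, while entropies and divergences use $\ln$. The letter $c$ denotes positive absolute constants, and $C$ denotes constants depending only on the network parameters $N,B,\theta$ below. For $p\in[1,2]$ we put $\gamma=1-1/p$.

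\section{Problem setting and preliminaries}
Let $N\ge2$, let $\X\subset\R^n$ be convex and compact, and let $x^*$ minimize $F$ on $\X$. In round $t$ each agent $j$ transmits a point $u_j^t\in\X$, and agent $i$ observes
\begin{equation}\label{channel}
y_i^t=\sum_{j=1}^N[P^t]_{ij}(u_j^t+\xi_{ij}^t).
\end{equation}
This is the communication step of \cite{YHYL}, except that $u_j^t$ need not be the current iterate. Some bound on the messages is necessary, since otherwise amplification removes the noise.

\begin{ass}\label{A1}
The matrices $P^t$ are deterministic and row stochastic, and their positive entries are at least $\theta\in(0,1)$. For every $s\ge0$, the edges $j\to i$ such that $[P^t]_{ij}>0$ for some $t\in(sB,(s+1)B]$ form a strongly connected graph.
\end{ass}

\begin{ass}\label{A2}
The functions $f_i$ and $\chi_i$ are convex and Lipschitz on $\X$, with constants $G_f$ and $G_\chi$. Put $G=G_f+G_\chi$. Agent $i$ knows $\chi_i$ and may query one point $x\in\X$ per round. The answer $\widetilde g$ is a function of $x$ and a fresh independent sample, with $\E\widetilde g\in\partial f_i(x)$ and $\E\|\widetilde g\|_*^2\le G_f^2$.
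\end{ass}

A \emph{method} is any rule by which the agents choose queries, messages and, after $T$ rounds, outputs $\hat x_l\in\X$. The agents know their own indices, $T$, $\X$, the norm and the constants in the assumptions, and they share a random seed. They do not know $P^t$. The error is
\[
\Err=\max_l\E[F(\hat x_l)]-F(x^*).
\]
Let $\F_{t-1}$ be generated by the seed and by everything that precedes the noise of round $t$, including the messages $u_j^t$.

\begin{ass}\label{A3}
$\E[\xi_{ij}^t\mid\F_{t-1}]=0$ and $\E[\|\xi_{ij}^t\|^2\mid\F_{t-1}]\le\sigma^2$.
\end{ass}

This is the martingale difference condition of stochastic approximation. The law of the noise may depend on the message, as it does for multiplicative noise, sampling and random rounding.

For the upper bounds we use a mirror map $\Phi$ that is continuously differentiable near $\X$ and $1$-strongly convex on $\X$, with $\max_\X\Phi-\min_\X\Phi\le R^2$. Let $D_\Phi(x,y)=\Phi(x)-\Phi(y)-\ip{\nabla\Phi(y)}{x-y}$ and $x^0=\arg\min_\X\Phi$. Then $D_\Phi(x,x^0)\le R^2$ on $\X$, so $\X$ has diameter at most $3R$. Neither a Lipschitz gradient of $\Phi$ nor separate convexity of $D_\Phi$ is required. The noise is handled through a second norm $|\cdot|$ on $\R^n$, which is often $\|\cdot\|$ itself.

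\begin{ass}\label{A4}
There are $p\in[1,2]$ and $d,S\ge1$ such that, for all $x,y\in\R^n$,
\begin{equation}\label{smooth}
\|x\|\le|x|\le d\|x\|,\qquad |x+y|^p+|x-y|^p\le2|x|^p+2S^p|y|^p .
\end{equation}
A number $\tau\ge R/T$ is known such that $\E[|\xi_{ij}^t|^2\mid\F_{t-1}]\le\tau^2$.
\end{ass}

One may always take $\tau=\max\{d\sigma,R/T\}$. For the $\ell_p$ and Schatten $p$-norms, $1\le p\le2$, the Clarkson--McCarthy inequalities give \eqref{smooth} with $d=S=1$ (see \cite{BCL}). For a random vector $\zeta$ write $\M(\zeta)=(\E|\zeta|^p)^{1/p}$. The following facts are standard (cf.\ \cite{Pis}).

\begin{lem}\label{basic}
(a) Let $\psi:\R^n\to\R$ be convex with $\psi(x+y)+\psi(x-y)\le2\psi(x)+A|y|^p$. Then $\psi(x+y)\le\psi(x)+\ip\mu y+A|y|^p$ for every $\mu\in\partial\psi(x)$.

(b) Every martingale difference sequence satisfies $\M(\sum_t\zeta_t)^p\le2S^p\sum_t\M(\zeta_t)^p$.
\end{lem}
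\begin{proof}
For (a), insert $\psi(x-y)\ge\psi(x)-\ip\mu y$. For (b), apply (a) with $\psi=|\cdot|^p$ to successive partial sums. The linear terms have mean zero.
\end{proof}

\section{ML-DSCMD Algorithm: main convergence results}
Assumptions \ref{A1}--\ref{A4} hold throughout this section. The method enforces consensus by multipliers, which must sum to zero. If each agent computed its multiplier from its own noisy observations, this would fail. We therefore replace the link noise by an artificial noise that all agents know.

The construction rests on a balance of two costs. A point quantized to accuracy about $\tau m^{-\gamma}$ can be delivered exactly in about $m$ rounds. If that accuracy is used with probability $1/m$ and weight $m$, then its expected duration and its contribution to the $p$th moment are both independent of $m$.

Since $P^t$ is row stochastic, \eqref{channel} is invariant under translation. We may thus assume that $\pm v\in\X$ and $|v|=\Delta/2$, where $\Delta\le3dR$ is the $|\cdot|$-diameter of $\X$. In particular $0\in\X$. Put
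\[
\Lambda=\lceil2\log(2dT)\rceil,\qquad a_m=\frac{96N^2BS\tau}{\theta m^{\gamma}} .
\]
Call a finite set $\mathcal C\subset\X$ an \emph{$a$-code} if $|z-wz'|\ge a$ for all distinct $z,z'\in\mathcal C$ and all $w\ge0$. Separation from whole rays is needed because the weights are unknown.

\begin{lem}\label{broadcast}
Let $\mathcal C$ be an $a_m$-code known to all agents, and let a designated agent hold $z\in\mathcal C$. There is a protocol of $4N(N-1)B\Lambda m$ rounds after which all agents know $z$, except with conditional probability at most $N^22^{-\Lambda}$ given the past.
\end{lem}
\begin{proof}
The protocol has $N-1$ stages, each made of $2N\Lambda$ groups of $2Bm$ rounds. Initially only the designated agent is informed. During a stage, informed agents send their codeword and the others send $0$. Put $r=24NS\tau m^{-\gamma}$. An uninformed agent averages its observations over each group. If exactly one codeword $z'$ has its ray $\R_+z'$ within $|\cdot|$-distance $r$ of the average, the agent gives $z'$ a vote. At the end of the stage it adopts a codeword with at least $\Lambda$ votes from that stage, if there is one, and becomes informed.

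Let $\bar\xi_i$ be the average of $\sum_j[P^t]_{ij}\xi_{ij}^t$ over a group, and call the group bad for $i$ if $|\bar\xi_i|>r$. Conditionally on the past, Lemma \ref{basic}(b) gives $\E|\bar\xi_i|^p\le2(S\tau m^{-\gamma})^p$. So the group is bad with conditional probability at most $1/(12N)$. The probability that a given stage has at least $\Lambda$ bad groups for $i$ is therefore at most
\[
\binom{2N\Lambda}{\Lambda}(12N)^{-\Lambda}\le(e/6)^\Lambda\le2^{-\Lambda}.
\]
Exclude these events for all agents and stages.

Suppose that at the start of a stage all informed agents hold $z$ and some agent is uninformed. The group average of agent $i$ is $w_iz+\bar\xi_i$, where $w_i\ge0$ is the average weight it puts on informed agents. In a good group the ray of $z$ is within distance $r$, so no wrong vote is cast. Hence no wrong codeword is adopted.

Any $2B$ consecutive rounds contain an edge from an informed to an uninformed agent. So in each group some uninformed $i$ has $w_i>\theta/(2BN)$, and one uninformed agent has this property in at least $2\Lambda$ groups. More than $\Lambda$ of these are good for it. If in such a group the ray of some $z'\ne z$ were also within distance $r$, then for some $w\ge0$
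\[
|z-wz'|\le2r/w_i<4BNr/\theta=a_m,
\]
which is impossible. Thus this agent adopts $z$. Every stage informs a new agent until none is left.
\end{proof}

We call one run of this protocol a \emph{broadcast}. An agent left uninformed adopts an arbitrary codeword. Denote $\delta_j=3a_{2^j}=2^{-j\gamma}\delta_0$ and $U=8N^3B\Lambda^2$.

\begin{lem}\label{quant}
For each integer $j\ge0$ with $2^j\le T$ there is a map $Q_j:\X\to\R^n$ with $|Q_j(x)-x|\le\delta_j$ and the following property. If each agent $i$ holds $x_i\in\X$, then all the points $Q_j(x_i)$ can be published by broadcasts of total length at most $2^jU$.
\end{lem}
\begin{proof}
Let $a=a_{2^j}$ and $X_0=\{x\in\X:|x|\ge2a\}$. If $X_0$ is empty, take $Q_j=0$. Otherwise $\Delta\ge2a$, so $\{v,-v\}$ is an $a$-code and single bits can be broadcast.

While $X_{s-1}$ is nonempty, choose $z_s\in X_{s-1}$ with $|z_s|$ maximal. Let $X_s$ consist of the points of $X_{s-1}$ at $|\cdot|$-distance at least $2a$ from $\R_+z_s$. These sets are compact and the $z_s$ are $2a$-separated, so the process stops. Let $s<s'$ and $w\ge0$. Then $|z_{s'}-wz_s|\ge2a$. If $|z_s-wz_{s'}|<a$, then
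\[
w|z_{s'}|>|z_s|-a\ge|z_s|/2\ge|z_{s'}|/2 .
\]
So $w>1/2$ and $|z_{s'}-z_s/w|<2a$, a contradiction. Hence $\{z_s\}$ is an $a$-code.

If $x\in X_{s-1}\setminus X_s$, there is $w\ge0$ with $|x-wz_s|<2a$. Here $w<2$, because $w|z_s|<|x|+2a\le2|z_s|$. If $x\notin X_0$, take $s=1$ and $w=0$. Round $w$ down to a multiple $w'$ of $2^{1-\Lambda}$ and set $Q_j(x)=w'z_s$. Rounding adds an error of at most $2^{1-\Lambda}\Delta\le2R/T^2\le a$. Each agent broadcasts $z_s$ and the $\Lambda$ bits of $w'$. In total this takes at most $N(\Lambda+1)\cdot4N^2B\Lambda2^j\le2^jU$ rounds.
\end{proof}

We now define the method. Let $L=5U\Lambda=40N^3B\Lambda^3$. If $T<2L$, every agent outputs $x^0$. Otherwise put
\[
K=\Big\lfloor\frac T{2L}\Big\rfloor,\quad J=\lfloor\log K\rfloor,\quad \alpha=\frac R{3G\sqrt{KL}},\quad V=5\Lambda^{1/p}\delta_0,\quad W=R\sqrt{\frac LK},
\]
so that $T/4\le KL\le T/2$. Let $\iota=1$ if $dSK^{-\gamma}\le1$, and $\iota=0$ otherwise. Define
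\begin{equation}\label{psi}
\rho=2S(V+\iota dW)K^{1/p},\qquad \Psi(s)=\min_{w\in\R^n}\{\|s-w\|+\rho^{1-p}|w|^p\}.
\end{equation}
The function $\Psi$ is convex and $1$-Lipschitz for $\|\cdot\|$. From the seed, draw independent levels $\ell_1,\dots,\ell_K$. Each equals $j$ with probability $2^{-j}$ for $1\le j\le J$, and equals $0$ otherwise.

\medskip
\noindent\textbf{ML-DSCMD.} Start with $x_i=z_i^0=x^0$ and $s_i^0=0$. Epoch $k=1,\dots,K$ has three steps.
\begin{enumerate}
\item With $h_i^k=Q_0(z_i^{k-1})$, every agent computes, for all $i$,
\[
\mu_i^k\in\partial\Psi(s_i^{k-1}+\mathring h_i^k),\qquad \lambda_i^k=G\mathring\mu_i^k,
\]
taking the subgradient of least Euclidean norm.
\item For $L$ rounds, agent $i$ queries $\widetilde g$ at $x_i$ and replaces $x_i$ by
\begin{equation}\label{md}
x_i^+=\arg\min_{x\in\X}\Big\{\ip{\widetilde g+\lambda_i^k}{x}+\chi_i(x)+\frac1\alpha D_\Phi(x,x_i)\Big\}.
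\end{equation}
Let $z_i^k$ be the average of these $L$ query points.
\item The agents publish the quantized points that occur in
\[
q_i^k=Q_0(z_i^k)+2^{\ell_k}\big(Q_{\ell_k}(z_i^k)-Q_{\ell_k-1}(z_i^k)\big),
\]
where the second term is omitted if $\ell_k=0$. They set $s_i^k=s_i^{k-1}+\mathring q_i^k$.
\end{enumerate}
Finally, with $Z_i=\frac1K\sum_kz_i^k$, they publish $Q_J(Z_i)$ and output a point $\hat x\in\X$ nearest to $\frac1N\sum_iQ_J(Z_i)$ in $\|\cdot\|$. If this schedule needs more than $T$ rounds, they output $x^0$.

\medskip
The randomized telescoping sum in step 3 is the multilevel Monte Carlo estimator (\cite{RG}), which was applied to gradient compression in \cite{ZHL}. The prediction $h_i^k$ follows optimistic online learning (\cite{RS}). Local steps between multiplier updates appear in \cite{LLZ}.

The next three lemmas concern the \emph{ideal run}, in which every broadcast succeeds and there is no deadline. This run depends only on the levels and the oracle samples. Let $\mathcal H_k$ be generated by $\ell_1,\dots,\ell_{k-1}$ and the samples of the first $k$ epochs. Then $z_i^k$ and $\mu_i^k$ are $\mathcal H_k$-measurable, and $\ell_k$ is independent of $\mathcal H_k$.

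\begin{lem}\label{mlmc}
$\E[q_i^k\mid\mathcal H_k]=Q_J(z_i^k)$ and $\M(q_i^k-z_i^k)\le V-\delta_0$.
\end{lem}
\begin{proof}
The conditional mean telescopes. Since $\delta_j+\delta_{j-1}\le3\delta_j$ and $\gamma p=p-1$,
\[
\E|q_i^k-Q_0(z_i^k)|^p\le\sum_{j=1}^J2^{j(p-1)}(3\delta_j)^p=J(3\delta_0)^p .
\]
Hence $\M(q_i^k-z_i^k)\le(1+3J^{1/p})\delta_0\le V-\delta_0$.
\end{proof}

\begin{lem}\label{primal}
We have $\E\|z_i^k-z_i^{k-1}\|^2\le W^2$ and
\begin{equation}\label{pr}
\sum_{i=1}^N\E[F_i(Z_i)]-F(x^*)+\frac GK\sum_{i=1}^N\sum_{k=1}^K\E\ip{\mu_i^k}{\mathring z_i^k}\le\frac{9NGR}{\sqrt T}.
\end{equation}
\end{lem}
\begin{proof}
Optimality in \eqref{md} and the three-point identity give, for $x\in\X$,
\begin{multline}\label{three}
\ip{\widetilde g+\lambda_i^k}{x_i^+-x}+\chi_i(x_i^+)-\chi_i(x)\\
\le\tfrac1\alpha\big[D_\Phi(x,x_i)-D_\Phi(x,x_i^+)-D_\Phi(x_i^+,x_i)\big].
\end{multline}
Note that $\|\lambda_i^k\|_*\le2G$. Put $H=\|\widetilde g\|_*+2G+G_\chi$, so that $\E H^2\le9G^2$. Taking $x=x_i$ and using strong convexity gives $\|x_i^+-x_i\|\le\alpha H$. The vector $z_i^k-z_i^{k-1}$ is an average of differences of iterates at most $L$ steps apart. Its root mean square norm is thus at most $3\alpha GL=W$.

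Next take $x=x^*$ in \eqref{three}. Since $H\|x_i^+-x_i\|-\frac1\alpha D_\Phi(x_i^+,x_i)\le\alpha H^2/2$,
\[
\ip{\widetilde g+\lambda_i^k}{x_i-x^*}+\chi_i(x_i)-\chi_i(x^*)\le\tfrac1\alpha\big[D_\Phi(x^*,x_i)-D_\Phi(x^*,x_i^+)\big]+\tfrac{\alpha}2H^2 .
\]
Take expectations, average over the $KL$ steps and use convexity. This gives
\[
\E[F_i(Z_i)]-F_i(x^*)+\frac1K\sum_k\E\ip{\lambda_i^k}{z_i^k-x^*}\le\frac{R^2}{\alpha KL}+\frac{9\alpha G^2}2\le\frac{9GR}{\sqrt T}.
\]
Sum over $i$. Because $\sum_i\lambda_i^k=0$, we have $\sum_i\ip{\lambda_i^k}{z_i^k-x^*}=G\sum_i\ip{\mu_i^k}{\mathring z_i^k}$.
\end{proof}

The following disagreement estimate cancels the multiplier term in \eqref{pr}.

\begin{lem}\label{dual}
We have $4K\delta_J\le\rho$ and, for every $i$,
\[
\E\|\mathring Z_i\|\le\frac1K\sum_{k=1}^K\E\ip{\mu_i^k}{\mathring z_i^k}+\frac{6\rho}K+4(1-\iota)W .
\]
\end{lem}
\begin{proof}
Since $2^J>K/2$, we have $4K\delta_J\le8\delta_0K^{1/p}\le\rho$.

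Clearly $\Psi(0)=0$. From $\|w\|\le|w|\le\rho+\rho^{1-p}|w|^p$ we get $\Psi(s)\ge\|s\|-\rho$. If $w$ attains the minimum in \eqref{psi} at $s$, then using $w\pm y$ at $s\pm y$ gives
\begin{equation}\label{second}
\Psi(s+y)+\Psi(s-y)\le2\Psi(s)+2S^p\rho^{1-p}|y|^p .
\end{equation}
Write $q_i^k=h_i^k+b_i^k+e_i^k$, where
\[
b_i^k=(1-\iota)(z_i^k-z_i^{k-1}),\qquad e_i^k=\iota(z_i^k-z_i^{k-1})+(q_i^k-z_i^k)-(h_i^k-z_i^{k-1}).
\]
Centering at most doubles a bound that holds for all agents. Lemmas \ref{mlmc} and \ref{primal} therefore give
\begin{equation}\label{moments}
\E\|\mathring b_i^k\|\le2(1-\iota)W,\qquad \M(\mathring e_i^k)\le2(V+\iota dW)=\frac\rho{SK^{1/p}} .
\end{equation}

Fix $i$ and omit it. By convexity, $\Psi(s^{k-1}+\mathring h^k)\le\Psi(s^{k-1})+\ip{\mu^k}{\mathring h^k}$. By \eqref{second} and Lemma \ref{basic}(a), adding $\mathring e^k$ to the argument increases $\Psi$ by at most $\ip{\mu^k}{\mathring e^k}+2S^p\rho^{1-p}|\mathring e^k|^p$. Adding $\mathring b^k$ then increases it by at most $\|\mathring b^k\|\le\ip{\mu^k}{\mathring b^k}+2\|\mathring b^k\|$. Hence
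\[
\Psi(s^k)\le\Psi(s^{k-1})+\ip{\mu^k}{\mathring q^k}+2S^p\rho^{1-p}|\mathring e^k|^p+2\|\mathring b^k\| .
\]
Summing over $k$ and using \eqref{moments}, we obtain
\begin{equation}\label{sK}
\E\|s^K\|\le\sum_k\E\ip{\mu^k}{\mathring q^k}+3\rho+4(1-\iota)WK .
\end{equation}

The vectors $\zeta^k=\mathring q^k-\E[\mathring q^k\mid\mathcal H_k]$ are martingale differences. By Lemma \ref{mlmc}, $\M(\zeta^k)\le2V$ and $\|\mathring q^k-\zeta^k-\mathring z^k\|\le2\delta_J$. It follows that
\[
\E\ip{\mu^k}{\mathring q^k}\le\E\ip{\mu^k}{\mathring z^k}+2\delta_J,\qquad
K\|\mathring Z\|\le\|s^K\|+\Big|\sum_k\zeta^k\Big|+2K\delta_J .
\]
Lemma \ref{basic}(b) gives $\E|\sum_k\zeta^k|\le(2K)^{1/p}\cdot2SV\le2\rho$. Combining these estimates with \eqref{sK} and $4K\delta_J\le\rho$ proves the claim.
\end{proof}

We can now state the main upper bound.

\begin{thm}\label{upper}
Under Assumptions \ref{A1}--\ref{A4}, for every $T\ge1$ the ML-DSCMD method satisfies
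\begin{equation}\label{main}
\Err\le\frac{10NGR}{\sqrt T}+C_1G\left(\frac{S^2\Lambda^2\,\tau}{T^{1-1/p}}+\frac{\Lambda^5R}{\sqrt T}\min\Big\{1,\frac{dS}{T^{1-1/p}}\Big\}\right),
\end{equation}
in which $\Lambda=\lceil2\log(2dT)\rceil$ and $C_1=cN^6B^2/\theta$.
\end{thm}
\begin{proof}
Every point of $\X$ has error at most $3NGR$. If $T<2L$, the last term of \eqref{main} is at least $C_1G\Lambda^5R/(2L)$, which exceeds $3NGR$ for large $c$. So let $T\ge2L$.

In the ideal run put $\bar Z=\frac1N\sum_iZ_i$. Then $\|\hat x-\bar Z\|\le2\delta_J\le\rho/K$ and $F(\bar Z)\le\sum_iF_i(Z_i)+G\sum_i\|\mathring Z_i\|$. Lemmas \ref{primal} and \ref{dual} yield
\begin{align}
\E[F(\hat x)]-F(x^*)&\le\frac{9NGR}{\sqrt T}+NG\Big(\frac{7\rho}K+4(1-\iota)W\Big)\notag\\
&\le\frac{9NGR}{\sqrt T}+14NG\big(SVK^{-\gamma}+W\min\{1,dSK^{-\gamma}\}\big).\label{ideal}
\end{align}

We next check the deadline. Step 3 of epoch $k$ takes at most $2^{\ell_k+1}U$ rounds, and the final publication takes at most $KU$. The variables $Y_k=2^{\ell_k}/K$ are independent and lie in $[0,1]$, with $\sum_k\E Y_k\le J+1\le\Lambda/2$. As $2^y\le1+y$ on $[0,1]$, we get $\E2^{\sum_kY_k}\le e^{\Lambda/2}\le2^\Lambda$. Thus $\sum_kY_k\le2\Lambda$ except with probability $2^{-\Lambda}$. In that case communication takes at most $(4\Lambda+1)KU\le KL$ rounds, and the whole run takes at most $2KL\le T$.

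The schedule is determined by the seed. Each broadcast lasts at least $4N^2$ rounds, so at most $T/(4N^2)$ of them are completed. By Lemma \ref{broadcast}, the actual and ideal outputs differ with probability at most $(T/4+1)2^{-\Lambda}\le1/(3T)$. This adds at most $NGR/T$ to \eqref{ideal}.

Finally, insert $K^{-\gamma}\le(4L/T)^\gamma$, $W\le2LR/\sqrt T$ and the values of $L$ and $V$. Since $\gamma\le1/2$ and $1/p+3\gamma\le2$, we obtain \eqref{main}.
\end{proof}

\section{Convergence rates of ML-DSCMD and their optimality}
In this section we prove lower bounds and compare them with Theorem \ref{upper}. We say that $\X$ \emph{forces error $A$} if, for every network and every method, there are functions and noise satisfying Assumptions \ref{A2} and \ref{A3} with $\Err\ge A$. All the lower bounds remain valid if each agent knows its whole function and the matrices $P^t$, and observes each incoming link separately.

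The first lemma is a cut-set argument in the spirit of \cite{ASD}. It reduces the task to finding an unbiased channel that carries little information. Let $\Ham$ denote Hamming distance.

\begin{lem}\label{cut}
Let points $x_\omega\in\X$, $\omega\in\{-1,1\}^k$, satisfy $\|x_\omega-x_{\omega'}\|\ge2\eta\,\Ham(\omega,\omega')/k$. Let $(\nu_u)_{u\in\X}$ be a probability kernel such that $Y\sim\nu_u$ has $\E Y=u$ and $\E\|Y-u\|^2\le\sigma^2$. Suppose that $\mathrm{KL}(\nu_u\,\|\,\nu)\le b$ for some law $\nu$ and all $u$. If $8NTb\le k$, then $\X$ forces error $G\eta/4$.
\end{lem}
\begin{proof}
Draw $\omega$ uniformly. Let $f_1=G_f\|\cdot-x_\omega\|$ and $\chi_1=G_\chi\|\cdot-x_\omega\|$, and let all other functions and their oracles vanish. Each link leaving agent $1$ replaces the message $u$ by a fresh sample from $\nu_u$. The other links are noiseless. List these samples in order as $Y_1,Y_2,\dots$. There are at most $NT$ of them.

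Let $\zeta$ collect the seed and the private randomness of agents $2,\dots,N$. It is independent of $\omega$, and $\hat x_2$ is a function of $\zeta$ and the samples. Given $(\omega,\zeta,Y_{<r})$, the law of $Y_r$ is a mixture of the laws $\nu_u$. By convexity of the divergence, $I(\omega;Y_r\mid\zeta,Y_{<r})\le b$. Hence $I(\omega;\hat x_2)\le NTb\le k/8$.

Let $x_{\hat\omega}$ be the point of the family nearest to $\hat x_2$, and put $e_0=\E\,\Ham(\omega,\hat\omega)/k$. With $\mathsf h$ the binary entropy, Fano's inequality for each coordinate and concavity give $I(\omega;\hat\omega)\ge k(\ln2-\mathsf h(e_0))$. As $\ln2-\mathsf h(1/4)>1/8$, we have $e_0\ge1/4$. Finally,
\[
F(\hat x_2)-F(x^*)=G\|\hat x_2-x_\omega\|\ge\tfrac G2\|x_{\hat\omega}-x_\omega\|\ge G\eta\,\Ham(\omega,\hat\omega)/k .
\]
So some $\omega$ has expected error at least $G\eta/4$.
\end{proof}

For $\epsilon>0$, call $v_1,\dots,v_k$ a \emph{$(k,\epsilon)$-system} if $\|v_i\|\le1$ and $\|\sum_iw_iv_i\|\ge\epsilon\sum_i|w_i|$ for all real $w_i$. With independent standard Gaussians $g_i$, define
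\[
\beta_m=\max_{\|v_1\|,\dots,\|v_m\|\le1}\E\Big\|\frac1m\sum_{i=1}^mg_iv_i\Big\| .
\]
Thus $\sigma\beta_T$ is the largest expected norm of an average of $T$ noise vectors $\sigma g_tv_t$. We use the following form of Elton's theorem, due to Mendelson and Vershynin \cite[Theorem 4.3]{MV}: for every norm and every $m$ there is a $(k,\epsilon)$-system with $k\le m$ and
\begin{equation}\label{elton}
\epsilon\sqrt{k/m}\,\log^{2.1}(2/\epsilon)\ge c\beta_m .
\end{equation}

\begin{thm}\label{lower}
Let $\|\cdot\|$ be any norm on $\R^n$ and let $\sigma>0$.

(a) If a $(k,\epsilon)$-system with $k\le T$ exists, then some convex compact $\X$ in the ball of radius $\sigma$ forces error $G\sigma\epsilon\sqrt k/(24\sqrt{NT})$.

(b) For every $m$ with $\min\{m,n\}\le T$, some such $\X$ forces error
\[
\frac{cG\sigma\sqrt m\,\beta_m}{\sqrt{NT}\,\log^3(2\min\{m,n\})}.
\]
In particular, error $cG\sigma\beta_T/(\sqrt N\log^3(2T))$ is forced.
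\end{thm}
\begin{proof}
(a) Put $h=\frac13\sqrt{k/(NT)}\le1$ and
\[
\X=\Big\{x_w=\frac{\sigma h}{2k}\sum_{i=1}^kw_iv_i:\ w\in[-1,1]^k\Big\}.
\]
The $v_i$ are linearly independent, so $x_w$ determines $w$. On input $x_w$, the channel draws $i$ uniformly and outputs $Y=\pm\sigma v_i/2$ with probabilities $(1\pm hw_i)/2$. Then $\E Y=x_w$ and $\|Y-x_w\|\le\sigma$. Let $\nu$ be uniform on the $2k$ outputs. The KL divergence is at most the $\chi^2$-divergence, which equals $\frac1k\sum_ih^2w_i^2\le h^2$. Since $8NTh^2\le k$, Lemma \ref{cut} applies to the vertices of $\X$ with $\eta=\sigma h\epsilon/2$.

(b) Take the system in \eqref{elton}. It has $k\le\min\{m,n\}\le T$. If $\epsilon\ge1/k$, then $\epsilon\sqrt k\ge c\sqrt m\beta_m/\log^3(2k)$, and (a) gives the claim. If $\epsilon<1/k$, then $c\sqrt m\beta_m\le\sqrt\epsilon\log^{2.1}(2/\epsilon)$, which is bounded by an absolute constant. In that case apply (a) to a single unit vector.
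\end{proof}

The set in Theorem \ref{lower} is chosen according to $\sigma$ and $T$. The next result shows the same obstruction on two standard sets.

\begin{pro}\label{fixed}
Let $\|\cdot\|=\|\cdot\|_p$ with $1\le p\le2$.

(a) Let $n$ be even, and let $s\ge1$ be an integer with $\sigma\ge\min\{2,5s^{-\gamma}\}$. If $n/\ln n\ge16NsT$, the probability simplex forces error $Gn^{-\gamma}/4$.

(b) Let $p>1$, $r\in[1/n,1]$ and $\sigma\ge3r^{-\gamma}$. If $8NTr(3+\ln(1/r))\le1$, the unit ball forces error $G/4$.
\end{pro}
\begin{proof}
See Appendix.
\end{proof}

For $p>1$ and $\sigma\le1$, the least admissible $s$ and $n$ in (a) give error $cG\sigma(NT\ln n)^{-\gamma}$, which matches Theorem \ref{upper} up to logarithms and network constants. For $p=1$ and $\sigma=2$, the error stays at least $G/4$ for $n/(16N\ln n)$ rounds. In (b), the condition $u_j^t\in\X$ is just a peak power constraint. For fixed $p>1$ and large $\sigma$ and $n$, it follows that $\sigma^{p/(p-1)}$ rounds are necessary and sufficient for constant accuracy, up to the same factors.

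To state minimax rates, fix $G_f=G_\chi=1$ and define
\[
\mathcal E(T)=\sup_{\X}\ \inf_{\text{methods}}\ \sup\ \Err .
\]
Here $\X$ ranges over convex compact subsets of the unit ball, and the last supremum is over all instances of Assumptions \ref{A1}--\ref{A3}. Oracle noise alone, on a segment, gives $\mathcal E(T)\ge c/\sqrt T$ (\cite{NY}).

\begin{cor}\label{lp}
Let $1\le p\le2$ and $\sigma\le1$. For the $\ell_p$ norm on $\R^n$, and for the Schatten $p$-norm on $n\times n$ matrices,
\[
\frac{\varphi}{C}\le\mathcal E(T)\le CR_p\log^5(2T)\,\varphi,\qquad\varphi=\frac{1+\sigma\min\{n,T\}^{1/p-1/2}}{\sqrt T},
\]
in which $R_p^2=\min\{1/(p-1),\log(2n)\}$.
\end{cor}
\begin{proof}
For $k=\min\{n,T\}$, the first $k$ unit vectors, or diagonal matrix units, form a $(k,k^{-\gamma})$-system. Theorem \ref{lower}(a) gives the lower bound.

Let $q=\max\{p,1+1/\log(2n)\}$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex for $\|\cdot\|_q$ in both settings (\cite{BCL}), and $\|x\|_q\le\|x\|_p\le2\|x\|_q$. So $\Phi=2\|\cdot\|_q^2/(q-1)$ is a mirror map with $R^2=2R_p^2$. If $T\le n$, apply Theorem \ref{upper} with $|\cdot|=\|\cdot\|_p$. If $T>n$, apply it with $|\cdot|=n^{1/p-1/2}\|\cdot\|_2$. This norm satisfies \eqref{smooth} with exponent $2$, $S=1$ and $d=n^{1/p-1/2}\le\sqrt T$.
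\end{proof}

The next corollary treats the decaying noise of \cite{YHYL} in the centered case.

\begin{cor}\label{decay}
Fix $1<p\le2$ and $\kappa\ge0$. Use the $\ell_p$ norm, and replace $\sigma$ in round $t$ by $(t+1)^{-\kappa}$. Then, up to logarithmic factors,
\[
\sup_n\mathcal E(T)\asymp T^{-\min\{1/2,\ \kappa+1-1/p\}} .
\]
The dimension-free rate $O(1/\sqrt T)$, without logarithms, is attained if $\kappa>1/p-1/2$ and is impossible if $\kappa<1/p-1/2$.
\end{cor}
\begin{proof}
Run ML-DSCMD in the second half of the horizon, where the noise level is at most $(T/2)^{-\kappa}$. With $d=S=1$, the last term of \eqref{main} is $o(1/\sqrt T)$. So is the middle term if $\kappa+\gamma>1/2$. For the lower bound, noise of level $(T+1)^{-\kappa}$ is admissible in every round, so Corollary \ref{lp} applies with $n=T$.
\end{proof}

For a general norm, let $d_2$ be its Banach--Mazur distance to Euclidean space. This is the least $d$ such that $\|\cdot\|\le|\cdot|\le d\|\cdot\|$ for some inner product norm $|\cdot|$.

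\begin{cor}\label{BM}
Suppose that a norm on $\R^n$ admits a differentiable $1$-strongly convex $\Phi$ with $0\le\Phi(x)\le R^2\|x\|^2$ on $\R^n$. For $\sigma\le1$ and $T\ge n$,
\[
\frac1{C\sqrt T}\Big(1+\frac{\sigma d_2}{R\log^3(2n)}\Big)\le\mathcal E(T)\le\frac{C\log^5(2T)\,(R+\sigma d_2)}{\sqrt T}.
\]
\end{cor}
\begin{proof}
See Appendix.
\end{proof}

\begin{rmk}
The analysis in \cite{YHYL} assumes that $\nabla\Phi$ is $L_\Phi$-Lipschitz; see \cite{Qiu} for a discussion of such kernel conditions over perfect links. Suppose this holds on an open set for a $1$-strongly convex $\Phi$, with gradients measured in $\|\cdot\|_*$. Then the Hessian at any point where it exists shows that $d_2\le\sqrt{L_\Phi}$. The assumption therefore confines the norm to be nearly Euclidean. By Corollary \ref{BM}, for norms with bounded $R$ this confinement is necessary for a noise term of order $\sigma/\sqrt T$, up to logarithms, whatever method is used.
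\end{rmk}

\begin{rmk}
The exponents also match on the finite-dimensional subspaces of any infinite-dimensional UMD space $E$. Let $p_E$ be the supremum of its Rademacher types. For $1<p<p_E$, the space has martingale type $p$, so \eqref{smooth} holds with $d,S$ depending only on $E$ and $p$ (\cite{Pis}). Also $E$ contains almost isometric copies of every $\ell_{p_E}^k$ (\cite{MP}), hence $(T,T^{1/p_E-1}/2)$-systems. By Theorems \ref{upper} and \ref{lower}(a), the optimal noise term is $\sigma T^{-(1-1/p_E)+o(1)}$.
\end{rmk}

The noise in the lower bounds depends on the message. The following result shows that the slowdown disappears when the coordinate variances have a fixed known profile. This covers Gaussian noise with a known covariance, for which $\sum_k\sigma_k^p$ below is comparable to $\E\|\xi\|_p^p$.

\begin{cor}\label{gauss}
Let $\|\cdot\|=\|\cdot\|_p$, $1\le p\le2$, and let Assumptions \ref{A1}--\ref{A3} hold. Suppose that $\E[[\xi_{ij}^t]_k^2\mid\F_{t-1}]\le\sigma_k^2$ for known numbers with $\sum_k\sigma_k^p\le\sigma^p$. Then ML-DSCMD attains $\Err\le CG(R+\sigma)\log^5(2nT)/\sqrt T$.
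\end{cor}
\begin{proof}
Choose a probability vector with $\pi_k\ge\frac12\max\{\sigma_k^p/\sigma^p,1/n\}$, and put $|x|^2=\sum_k\pi_k^{1-2/p}[x]_k^2$. Comparing the $L_p(\pi)$ and $L_2(\pi)$ norms of $(\pi_k^{-1/p}[x]_k)_k$ gives $\|x\|_p\le|x|$. Also $|x|\le\sqrt{2n}\|x\|_p$, and $\sum_k\pi_k^{1-2/p}\sigma_k^2\le4\sigma^2$. Apply Theorem \ref{upper} with exponent $2$, $S=1$, $d=\sqrt{2n}$ and $\tau=\max\{2\sigma,R/T\}$.
\end{proof}

We close with almost sure convergence under persistent noise. Let $\X^*$ be the solution set.

\begin{cor}
Let Assumptions \ref{A1}--\ref{A3} and \eqref{smooth} hold with $p>1$. Run ML-DSCMD repeatedly with horizons $2,4,8,\dots$, and let $\hat x_l^T$ be the latest output of agent $l$ at time $T$. Then, almost surely,
\[
F(\hat x_l^T)-F(x^*)=o(T^{-\gamma}\log^4T),\qquad \mathrm{dist}(\hat x_l^T,\X^*)\to0 .
\]
\end{cor}
\begin{proof}
Let $e_m\ge0$ be the optimality gap of run $m$. Theorem \ref{upper} gives $\E e_m=O(2^{-m\gamma}m^2)$. So $\sum_m2^{m\gamma}m^{-4}e_m$ has finite mean, and its terms tend to zero almost surely. The second claim follows from compactness of $\X$ and continuity of $F$.
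\end{proof}

\section{Conclusion}
This paper has determined the cost of persistent zero-mean link noise in distributed composite optimization, up to logarithms, for the standard geometries of mirror descent. In these geometries, optimizing over the network is as hard as averaging the noise. The dimension-free exponent is $1/2$ in Euclidean space, $1-1/p$ in $\ell_p$ for $1<p\le2$, and $0$ in $\ell_1$.

The results count rounds and oracle calls. The codes of Lemma \ref{quant} may have size exponential in $n$, so no claim of computational efficiency is made. The logarithmic factors and the dependence on $N$, $B$ and $\theta$ have not been optimized. For general norms and $T<n$, a gap between Theorems \ref{upper} and \ref{lower} may remain.

\section{Appendix}
\subsection{Proof of Proposition \ref{fixed}}
\begin{proof}
(a) On input $u$, the channel outputs the empirical distribution $Y$ of $s$ independent samples from $u$, as in Maurey's empirical method (\cite{Mau}). Then $\E Y=u$ and $\|Y-u\|_p\le2$. For a vertex $e$ of the simplex, $\|e-u\|_p^p\le\|e-u\|_1\le2$. Lemma \ref{basic}(b) therefore gives $\E\|Y-u\|_p\le(4s^{1-p})^{1/p}\le4s^{-\gamma}$. Changing one sample changes $\|Y-u\|_p$ by at most $2/s$, so its variance is at most $2/s$ by the Efron--Stein inequality. Hence $\E\|Y-u\|_p^2\le\min\{4,18s^{-2\gamma}\}\le\sigma^2$.

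There are at most $n^s$ outputs, so a uniform $\nu$ gives $b=s\ln n$. Let $k=n/2$, and let $x_\omega$ have entries $(1+\omega_i)/n$ and $(1-\omega_i)/n$ for $i\le k$. Then
\[
\|x_\omega-x_{\omega'}\|_p\ge n^{-\gamma}\|x_\omega-x_{\omega'}\|_1=2n^{-\gamma}\Ham(\omega,\omega')/k .
\]
Lemma \ref{cut} applies with $\eta=n^{-\gamma}$.

(b) Put $h=n^{-1/p}/r$. The channel rounds the coordinates of $u$ independently and without bias to neighboring points of $h\mathbb Z$, as in random quantization (\cite{QSGD}). Then $\E\|Y\|_1=\|u\|_1\le n^\gamma$, and each coordinate error is at most $h$. So $A=\|Y-u\|_p^p$ satisfies
\[
\E A\le2h^{p-1}n^\gamma=2r^{1-p},\qquad \mathrm{Var}\,A\le h^p\,\E A\le2r^{2-2p},
\]
where the last step uses $nr\ge1$. Thus $\E\|Y-u\|_p^2\le(\E A^2)^{1/p}\le6r^{-2\gamma}\le\sigma^2$.

Let $\nu$ be the product law whose factors give $jh$ the mass $\frac{2-r}{2+r}(r/2)^{|j|}$, $j\in\mathbb Z$. Since $\E\|Y\|_1/h\le nr$,
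\[
\mathrm{KL}(\nu_u\,\|\,\nu)\le\E\ln\frac1{\nu(Y)}\le n\ln\frac{2+r}{2-r}+nr\ln\frac2r\le nr\Big(3+\ln\frac1r\Big).
\]
The points $x_\omega=n^{-1/p}\omega$ satisfy $\|x_\omega-x_{\omega'}\|_p\ge2\,\Ham(\omega,\omega')/n$. Lemma \ref{cut} applies with $k=n$ and $\eta=1$.
\end{proof}

\subsection{Proof of Corollary \ref{BM}}
\begin{proof}
For the upper bound, apply Theorem \ref{upper} with an optimal inner product norm, so that $p=2$, $S=1$ and $d=d_2$. John's theorem gives $d_2\le\sqrt n\le\sqrt T$, hence $\Lambda=O(\log(2T))$.

For the lower bound, let $\mathsf T_2$ and $\mathsf C_2$ be the least constants such that
\[
\mathsf C_2^{-2}\sum_i\|x_i\|^2\le\E\Big\|\sum_ig_ix_i\Big\|^2\le\mathsf T_2^2\sum_i\|x_i\|^2
\]
for all finite families. Kwapie\'n's theorem \cite{Kw} states that $d_2\le\mathsf T_2\mathsf C_2$. Strong convexity gives $\E\Phi(x+g_ix_i)\ge\Phi(x)+\|x_i\|^2/2$. By induction,
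\[
\tfrac12\sum_i\|x_i\|^2\le\E\Phi\Big(\sum_ig_ix_i\Big)\le R^2\,\E\Big\|\sum_ig_ix_i\Big\|^2 .
\]
So $\mathsf C_2\le\sqrt2R$ and $\mathsf T_2\ge d_2/(\sqrt2R)$.

Suppose that $\|x_i\|^2=m_i/m$ for positive integers $m_i$ with sum $m$. Let $v_1,\dots,v_m$ list $m_i$ copies of each $x_i/\|x_i\|$. Then $m^{-1/2}\sum_jg_jv_j$ has the same law as $\sum_ig_ix_i$, so $\E\|\sum_ig_ix_i\|\le\sqrt m\beta_m$. Such families are dense among those with $\sum_i\|x_i\|^2=1$. Also, the mean and the root mean square of the norm of a Gaussian vector agree up to an absolute constant. Therefore $\sup_m\sqrt m\beta_m\ge c\mathsf T_2\ge cd_2/R$. Since $n\le T$, Theorem \ref{lower}(b) applies to every $m$. Together with $\mathcal E(T)\ge c/\sqrt T$, this proves the lower bound.
\end{proof}

\end{document}
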